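\documentclass[11pt,a4paper]{article}

\usepackage{a4wide}
\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\ind}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\qed}{\hfill\rule{2mm}{2mm}\vspace{0.2in}}

\begin{document}

\title{\bf Sharp Classification and Regression Error Bounds for Inhomogenous Data: Causal Entropy and an $L\log L$ Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We ask when the Bayes error can be attained if the covariate laws and the noise statistics both change with time and need not converge. The answer depends on an entropy $H$ of the Bayes decisions relative to the covariates seen so far. For every covariate process under which universal learning is possible, universal rules have excess error at most $\Phi(H)^2$ in regression and $\Phi(H)$ in classification. The function $\Phi$ is explicit, and both bounds are exact minimax values. For classification we prove a full converse with no assumption on the covariates: finite memory rules approach the Bayes error if and only if $H=0$. For independent covariates with densities bounded below, we show that $L\log L$ is the exact integrability threshold for replacing $H$ by the ordinary entropy of the Bayes classifiers. We close with examples from wireless networks.
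\end{abstract}

\section{Introduction}\label{intro}

For independent and identically distributed (i.i.d.) data in $\mathbb{R}^d$, there are rules that know nothing about the distribution and yet attain the Bayes error asymptotically~\cite{stone}. Ganesan~\cite{gan} extended this to i.i.d.\ covariates whose conditional label probabilities $h_i$ vary with $i$, assuming that
\begin{equation}\label{old}
\sup_x\frac1n\sum_{i=1}^n|h_i(x)-h(x)|\longrightarrow0
\end{equation}
for some function $h$. That paper ends by asking how the performance degrades under weaker assumptions, and whether there are converses.

The most general results on the covariate side are those of Hanneke~\cite{han22} and of Blanchard and Jaillet~\cite{bj}. Their rules match every \emph{fixed} measurable predictor, in~\cite{bj} under the weakest possible assumption on the covariates. This covers~(\ref{old}), but a fixed predictor can be far from the Bayes error when the $h_i$ keep moving. Slow drift has been studied for classes of finite VC dimension~\cite{hky,hy}. For stationary ergodic data, Gy\"orfi, Lugosi and Morvai~\cite{glm} attain the least error possible given the infinite past, which may exceed the error of an observer who knows the current noise statistics. For a noiseless binary sequence, perfect predictability is known to be equivalent to zero entropy~\cite{rauzy,fmg}. Finite state prediction of a sequence observed through noise is treated in~\cite{wms}.

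Here we answer both questions of~\cite{gan} for dependent and nonstationary covariates, always comparing with the \emph{time varying} Bayes error. Our rules retain the guarantee of~\cite{han22,bj} for the two losses considered, and we compute their worst case excess error exactly in terms of an entropy. The main result is the converse in Theorem~\ref{thm_main}. It allows noiseless labels, ties, and covariates that carry information about future labels. Because of this last possibility, the Bayes error can be attainable even when the sequence of Bayes classifiers has positive entropy. Theorem~\ref{thm_log} locates the threshold at which this starts to happen.

Section~\ref{sec_reg} introduces the model and proves the regression bound. Section~\ref{sec_class} treats classification and contains the converses. Section~\ref{sec_conc} describes applications and open questions.

\section{Regression of Inhomogenous Data}\label{sec_reg}

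Let $(X_i,\eta_i)_{i\ge1}$ be an arbitrary random sequence in $\mathbb{R}^d\times[0,1]$. Given this whole sequence, let the responses $Y_i\in[0,1]$ be independent with means $\eta_i$. The model of~\cite{gan} has independent $X_i$ and $\eta_i=h_i(X_i)$ with deterministic $h_i$. A \emph{rule} $g$ outputs at time $i$ a Borel function $g_i\in[0,1]$ of $(X_j,Y_j)_{j<i}$ and $X_i$. Logarithms are natural, and we write $Z_a^b=(Z_a,\ldots,Z_b)$.

We set up both problems at once, using the loss $|a-y|^\alpha$. Regression is the case $\alpha=2$. Classification is the case $\alpha=1$ with $Y_i\in\{0,1\}$, where $g_i$ is the probability of announcing the label $1$. Put
\[
T_n(g):=\frac1n\sum_{i=1}^n\E|g_i-Y_i|^\alpha ,
\]
and let $L_n$ be the same average for the Bayes decision, which is $\eta_i$ if $\alpha=2$ and $\ind(\eta_i>\frac12)$ if $\alpha=1$. Then $T_n(g)-L_n=\frac1n\sum_{i\le n}\E e(g_i,\eta_i)$, where
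\begin{equation}\label{e_def}
e(a,\eta):=\begin{cases}(a-\eta)^2,&\alpha=2,\\ a(1-2\eta)^++(1-a)(2\eta-1)^+,&\alpha=1.\end{cases}
\end{equation}
The function $e$ takes values in $[0,1]$, is convex in $a$ and is $2$-Lipschitz in each variable. The \emph{excess error} of $g$ is
\[
\Ex(g):=\limsup_n\,(T_n(g)-L_n).
\]

When the $h_i$ are deterministic, the rule that has them built in has no excess error. A meaningful benchmark for a single data sequence must exclude such rules. A \emph{finite memory rule} has the form
\begin{equation}\label{fm}
\varphi_i=\psi\big(Q(X_{i-m}),\ldots,Q(X_i),Y_{i-m},\ldots,Y_{i-1}\big),\qquad i>m,
\end{equation}
with $\varphi_i=0$ for $i\le m$. Here $m\ge0$, the map $Q:\mathbb{R}^d\to\{1,\ldots,M\}$ is Borel, and $\psi$ is $[0,1]$-valued and continuous in the responses. For binary responses, continuity is no restriction. We set
\[
\Delta:=\inf\{\Ex(\varphi):\varphi\text{ is a finite memory rule}\},
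\]
where $m$, $Q$ and $\psi$ may be tailored to the law of the data.

We call~(\ref{fm}) \emph{label free} if $\psi$ ignores the responses. A \emph{codebook} of length $\ell$ is a finite set $C$ of $\ell$-tuples $(g^1,\ldots,g^\ell)$ of label free rules. Its rate and distortion are
\begin{equation}\label{dist}
R(C):=\frac{\log|C|}{\ell},\qquad
D(C):=\limsup_n\frac1n\sum_{t=0}^{n-1}\E\min_{C}\frac1\ell\sum_{j=1}^\ell e\big(g^j_{t+j},\eta_{t+j}\big).
\end{equation}
The \emph{causal entropy} of the data is
\[
H:=\lim_{\epsilon\downarrow0}\ \inf\{R(C):D(C)\le\epsilon\}.
\]
The \emph{static entropy} $H_0\ge H$ is defined in the same way using only rules with $m=0$, that is, functions of the current covariate. These definitions combine the distortion-rate theory of Ziv~\cite{ziv} with the idea of causal conditioning~\cite{kramer}.

The only assumption we make on the covariates for our upper bounds is
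\begin{equation}\label{W}
\E\,\#\{k:B_k\cap\{X_1,\ldots,X_n\}\ne\emptyset\}=o(n)\quad\text{for every countable Borel partition }\{B_k\}.
\end{equation}
Hanneke~\cite{han21} showed that without~(\ref{W}), no rule is consistent even for all fixed noiseless binary targets. The count in~(\ref{W}) is at most $K$ plus the number of visits to $\bigcup_{k>K}B_k$. Hence~(\ref{W}) holds whenever the averaged laws of $X_1,\ldots,X_n$ converge in total variation, which by Scheff\'e's lemma is the case throughout~\cite{gan}.

Finally, for $|s|\le\frac12$ let
\[
J(s):=\Big(\frac12+s\Big)\log(1+2s)+\Big(\frac12-s\Big)\log(1-2s).
\]
Let $\Phi:[0,\log2]\to[0,\frac12]$ be the inverse of $J$ on $[0,\frac12]$, and put $\Phi(R)=\frac12$ for $R>\log2$. Pinsker's inequality $J(s)\ge2s^2$ gives $\Phi(R)\le\sqrt{R/2}$.

\begin{theorem}\label{thm_reg}
Let $\alpha=2$.

\noindent(a) We always have $\Delta\le\Phi(H)^2$. There is a universal rule $u$ such that $\Ex(u)\le\Delta$ whenever~(\ref{W}) holds.

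\noindent(b) Let $0\le R\le\log2$ and let $g$ be any rule. The supremum of $\Ex(g)$ over data with i.i.d.\ covariates, deterministic $h_i$ and $H_0\le R$ is at least $\Phi(R)^2$.
\end{theorem}

Write $\|f\|:=\sup_i\E|f(X_i)|$. For either loss, $H=H_0=0$ in each of the following cases. The codewords consist of Bayes decisions for the functions indicated, rounded to finitely many values if $\alpha=2$.
\begin{enumerate}
\item[(i)] $\frac1n\sum_{i\le n}\E|\eta_i-h(X_i)|\to0$ for some Borel $h$. One codeword suffices.
\item[(ii)] The $h_i$ lie in a $\|\cdot\|$-totally bounded set and $\frac1n\sum_{i\le n}\|h_{i+1}-h_i\|\to0$. Use constant codewords from a finite net and let $\ell\to\infty$.
\item[(iii)] $h_i=F(S^i\omega)$, where $S$ is a continuous map of a compact metric space with zero topological entropy and $F$ is $\|\cdot\|$-continuous. Use one codeword for each orbit in a spanning set.
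\end{enumerate}
Case (i) contains Theorem~2.1 of~\cite{gan} for bounded $h$, without continuity, densities or independent covariates. We do not treat unbounded responses.

The proof uses two lemmas. Since they are needed again in Section~\ref{sec_class}, \emph{all proofs in this section are written for both $\alpha=1$ and $\alpha=2$}. The first lemma is a form of Vovk's aggregating algorithm~\cite{vovk,hkw}, and for $\alpha=1$ bounds of this kind go back to~\cite{cb}.

\begin{lemma}\label{lem_agg}
Suppose that $N$ experts give advice $a_{jk}\in[0,1]$, $k\le N$, in rounds $j\le\ell$, and let $R=\ell^{-1}\log N$. There are forecasts $b_j\in[0,1]$, depending continuously on the advice up to round $j$ and on the earlier responses, such that for all responses
\[
\sum_{j=1}^\ell|b_j-y_j|^\alpha\le\min_k\sum_{j=1}^\ell|a_{jk}-y_j|^\alpha+\ell\,\Phi(R)^\alpha .
\]
\end{lemma}

\emph{Proof of Lemma~\ref{lem_agg}}: If $R=0$ we follow the only expert, and if $R\ge\log2$ we forecast $\frac12$. Otherwise put
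\[
s_0:=\Phi(R),\quad\beta:=\frac{J'(s_0)}{\alpha s_0^{\alpha-1}},\quad G(s):=|s|^\alpha-\frac{J(s)}\beta,\quad\kappa:=G(s_0)=s_0^\alpha-\frac R\beta .
\]
For $s>0$ we have $G'(s)=s^{\alpha-1}\big(\alpha-J'(s)/(\beta s^{\alpha-1})\big)$. Since $J'(s)=2\,\mathrm{artanh}(2s)$, the bracket is decreasing, and it vanishes at $s_0$. So $G$ increases from $0$ to $\kappa$ on $[0,s_0]$, and is decreasing and concave on $[s_0,\frac12]$. Replacing $G$ by $\kappa$ on $[-s_0,s_0]$ therefore gives a concave function between $G$ and $G+\kappa$. By Jensen's inequality,
\begin{equation}\label{jen}
\E G(\sigma)\le G(\E\sigma)+\kappa\quad\text{for every random }\sigma\in[-\tfrac12,\tfrac12].
\end{equation}

Fix a round with advice $a_k$. Let $w_k$ be the probability vector proportional to $\exp(-\beta\times\text{past loss of }k)$, and let
\[
\Lambda(y):=-\frac1\beta\log\sum_kw_ke^{-\beta|a_k-y|^\alpha}\ge0 .
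\]
Take $Y$ Bernoulli with mean $\frac12+s$, so that $\min_a\E|a-Y|^\alpha=2^{-\alpha}-|s|^\alpha$. Given $Y$, draw $K$ with probabilities proportional to $w_ke^{-\beta|a_k-Y|^\alpha}$, and let $\sigma:=\PP(Y=1\mid K)-\frac12$. Then
\[
\E\Lambda(Y)=\E|a_K-Y|^\alpha+\beta^{-1}\E\,\KL(\PP_{K|Y}\|w).
\]
The last expectation is at least the mutual information $I(K;Y)=\E J(\sigma)-J(s)$. Using~(\ref{jen}) we get
\[
\E\Lambda(Y)\ge2^{-\alpha}-\E G(\sigma)-\frac{J(s)}\beta\ge2^{-\alpha}-|s|^\alpha-\kappa .
\]
As $s$ is arbitrary, the minimax theorem gives $a^*\in[0,1]$ with $|a^*-y|^\alpha\le\Lambda(y)+\kappa$ for $y=0,1$.

We forecast $b:=\min\{1,(\Lambda(0)+\kappa)^{1/\alpha}\}$. Since $b\ge a^*$, it satisfies the same two inequalities. If $\alpha=2$, then $\beta\big((b-y)^2-\Lambda(y)\big)$ is the logarithm of a sum of exponentials of affine functions of $y$. It is thus convex, and the inequality extends to all $y\in[0,1]$. Over the $\ell$ rounds, the terms $\Lambda(y_j)$ telescope to at most the loss of the best expert plus $\ell R/\beta$. Finally $R/\beta+\kappa=s_0^\alpha$.\qed

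\begin{lemma}\label{lem_univ}
There is a rule $u$ such that, under~(\ref{W}), $\limsup_n(T_n(u)-T_n(\varphi))\le0$ for every finite memory rule $\varphi$.
\end{lemma}

\emph{Proof of Lemma~\ref{lem_univ}}: We use the following theorem of Blanchard~\cite{bla}. For each $M$ there is a deterministic online rule $\mathcal N_M$ with values in $\{1,\ldots,M\}$ such that, under~(\ref{W}) and for every Borel $Q:\mathbb{R}^d\to\{1,\ldots,M\}$, the number $N_n$ of $i\le n$ with
\[
\mathcal N_M\big(X_1,Q(X_1),\ldots,X_{i-1},Q(X_{i-1}),X_i\big)\ne Q(X_i)
\]
satisfies $\E N_n=o(n)$. The values $Q(X_i)$ are never observed, so we let experts guess the mistakes of $\mathcal N_M$, as in~\cite{bps}. We then combine the experts by the method of~\cite{gsv}.

An expert is a tuple $(m,M,\psi,\tau,\delta,z)$. Here $\psi$ belongs to a fixed countable uniformly dense set of the functions allowed in~(\ref{fm}), $\tau,\delta\in\{\frac12,\frac13,\ldots\}$, and $z\in\{0,\ldots,M\}^{\mathbb N}$. The expert sets $q_i=z_i$ if $z_i\ne0$, and $q_i=\mathcal N_M(X_1,q_1,\ldots,X_{i-1},q_{i-1},X_i)$ otherwise. Its advice $a_i$ is given by~(\ref{fm}) with $q_j$ in place of $Q(X_j)$. Let $\pi$ be a prior giving positive mass to each $(m,M,\psi,\tau,\delta)$. Given these, let the $z_i$ be i.i.d., equal to $0$ with probability $1-\delta$ and otherwise uniform on $\{1,\ldots,M\}$. Starting from $w_0=1$, define
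\[
u_i:=\frac{\int\tau w_{i-1}a_i\,d\pi}{\int\tau w_{i-1}\,d\pi},\qquad r_i:=|u_i-Y_i|^\alpha-|a_i-Y_i|^\alpha,\qquad w_i:=w_{i-1}(1+\tau r_i).
\]
Convexity of the loss gives $\int\tau w_{i-1}r_i\,d\pi\le0$, and so $\int w_n\,d\pi\le1$.

Fix $Q$, and fix $(m,M,\psi,\tau,\delta)$ with prior mass $\pi_0$. Consider the $z$ with $z_i=Q(X_i)$ at the $N_n$ mistake times and $z_i=0$ at the other times $i\le n$. By induction, these experts have $q_i=Q(X_i)$ for all $i\le n$. Their total mass is at least $\pi_0e^{-2\delta n}(\delta/M)^{N_n}$. Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, their common values $r_i$ satisfy
\begin{equation}\label{path}
\sum_{i=1}^nr_i\le\tau n+\frac1\tau\Big(\log\frac1{\pi_0}+2\delta n+N_n\log\frac M\delta\Big).
\end{equation}
Take expectations and divide by $n$. Let $n\to\infty$, then $\delta\to0$, then $\tau\to0$. Uniform approximation handles a general $\psi$.\qed

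If the count in~(\ref{W}) is $o(n)$ almost surely for every partition, then so is $N_n$~\cite{bla}. In that case~(\ref{path}) shows that the lemma also holds almost surely for the realized losses.

\medskip
\emph{Proof of Theorem~\ref{thm_reg}}: (a) Fix a codebook $C$ of length $\ell$. For each $t\ge0$, run the forecaster of Lemma~\ref{lem_agg} at times $t+1,\ldots,t+\ell$ with the codewords as experts, and call its forecasts $b^{(t)}_{t+j}$. We compare it with the codeword attaining the minimum in~(\ref{dist}), which depends only on $(X_i,\eta_i)_{i\geq 1}$. Conditioning on this sequence gives
\[
\frac1\ell\sum_{j=1}^\ell\E e\big(b^{(t)}_{t+j},\eta_{t+j}\big)\le\E\min_C\frac1\ell\sum_{j=1}^\ell e\big(g^j_{t+j},\eta_{t+j}\big)+\Phi(R(C))^\alpha .
\]
Apart from finitely many initial times, $\varphi_i:=\frac1\ell\sum_{t=i-\ell}^{i-1}b^{(t)}_i$ is a finite memory rule, with $Q$ the common refinement of the maps occurring in $C$. Averaging over $t$ and using the convexity of $e$, we get $\Ex(\varphi)\le D(C)+\Phi(R(C))^\alpha$. Since $\Phi$ is continuous and nondecreasing, $\Delta\le\Phi(H)^\alpha$. Lemma~\ref{lem_univ} gives $\Ex(u)\le\Delta$.

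(b) We may assume $R>0$. Fix $0<s<\Phi(R)$ and let $N=\lfloor e^{\ell R}\rfloor$. For $b\in\{-1,1\}^\ell$, let $P_b$ be the law of $\ell$ independent bits with means $\frac12+sb_j$. We use the soft covering argument of~\cite{hay}. Choose $b^1,\ldots,b^N$ independently and uniformly, let $P=\frac1N\sum_rP_{b^r}$, and let $U$ be uniform on $\{0,1\}^\ell$. With $Y$ drawn from $P_{b^1}$, symmetry and Jensen's inequality in $b^2,\ldots,b^N$ give
\[
\E\,\KL(P\|U)\le\E\log\Big(1+\frac{2^\ell P_{b^1}(Y)}N\Big)\le\log2+\E\big(\log(2^\ell P_{b^1}(Y))-\log N\big)^+=o(\ell).
\]
The last step holds because $\log(2^\ell P_{b^1}(Y))$ is a sum of $\ell$ bounded i.i.d.\ terms with mean $J(s)<R$. Given $0<\epsilon<1$, we can therefore fix $\ell$ and words $b^r$ with $\KL(P\|U)\le2\epsilon^2\ell$.

Let $(b_i)_{i\ge1}$ be a concatenation of these words, let $h_i\equiv\frac12+sb_i$, and take binary responses and i.i.d.\ covariates. Then $L_n=2^{-\alpha}-s^\alpha$. Also $H_0\le R$, since $(b_i)$ has at most $\ell N^{k+1}$ subwords of length $k\ell$.

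Now choose the successive words independently and uniformly from $b^1,\ldots,b^N$, and put $\sigma_i:=\PP(Y_i=1\mid Y_1^{i-1})-\frac12$. By the chain rule, the sum of $\E J(\sigma_i)$ over a block is $\KL(P\|U)$. By Pinsker's inequality, the block average of $\E|\sigma_i|^\alpha$ is then at most $\epsilon$. The covariates are independent of the responses, so every rule has expected loss at least $2^{-\alpha}-\E|\sigma_i|^\alpha$ at time $i$. By the reverse Fatou lemma, some concatenation has $\Ex(g)\ge s^\alpha-\epsilon$. Let $\epsilon\to0$ and $s\to\Phi(R)$.\qed

\section{Classification of Inhomogenous Data}\label{sec_class}

In this section $\alpha=1$ and the labels are binary. The following is our main result.

\begin{theorem}\label{thm_main}
(a) For every process $(X_i,\eta_i)$ we have $\Delta\le\Phi(H)$, and
\[
\Delta=0\quad\text{if and only if}\quad H=0 .
\]
(b) There is a universal rule $u$ such that $\Ex(u)\le\Delta$ whenever~(\ref{W}) holds. For every $0\le R\le\log2$,
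\[
\inf_g\sup\Ex(g)=\sup\Ex(u)=\Phi(R),
\]
where the infimum is over all rules and the suprema are over all data satisfying~(\ref{W}) and $H\le R$.

\noindent(c) If $(X_i,\eta_i)$ is stationary, then $T_n(g)-L_n\ge\Delta$ for every rule $g$ and every $n$. Thus some rule attains the Bayes error if and only if $H=0$, and in that case $u$ does.
\end{theorem}

By~(\ref{e_def}), the deterministic rule $\ind(u_i>\frac12)$ has at most twice the excess error of $u$. Together with case (i) of Section~\ref{sec_reg}, this recovers Theorem~3.1 of~\cite{gan} and removes its condition $\PP(h(X)=\frac12)=0$.

To see the gain over comparison with fixed classifiers, let the $X_i$ be i.i.d.\ uniform on $[0,1]$ and let $h_i(x)=\frac12+\frac14\cos2\pi(x+i^2\theta)$ with $\theta$ irrational. By Weyl's theorem, every fixed classifier has $T_n\to\frac12$. On the other hand, case (iii) applies with the torus map $S(y,z)=(y+2\theta,z+y)$, and so $T_n(u)\to\frac12-\frac1{2\pi}$.

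Our second result says when the criterion can be expressed through ordinary classifiers alone.

\begin{theorem}\label{thm_log}
Let the $X_i$ be independent with laws $\mu_i$, and let $\eta_i=h_i(X_i)$ with deterministic $h_i$.

\noindent(a) Suppose that for some $c>0$ and some probability measures $\lambda$ and $\mu$,
\begin{equation}\label{two}
\mu_i\ge c\lambda\ \text{ for all }i\qquad\text{and}\qquad K:=\limsup_n\frac1n\sum_{i=1}^n\KL(\mu_i\|\mu)<\infty .
\end{equation}
Then $\Delta=0$ if and only if $H_0=0$. Neither condition in~(\ref{two}) can be omitted.

\noindent(b) Let $\Psi:[0,\infty)\to[0,\infty)$ be nondecreasing. Consider covariates on $[0,1]$ with densities $f_i\ge\frac12$ satisfying $\sup_i\int\Psi(f_i)\,dx<\infty$. The equivalence in (a) holds for all such covariates and all $(h_i)$ if and only if
\[
\liminf_{t\to\infty}\frac{\Psi(t)}{t\log t}>0 .
\]
\end{theorem}

I.i.d.\ covariates satisfy~(\ref{two}). In the classification model of~\cite{gan}, the condition $H_0=0$ is therefore the exact replacement for~(\ref{old}).

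Both converses come from the next lemma. The idea is that a Bayes decision agrees with the label with probability at least $\frac12$. A perfect predictor therefore remains perfect when it is fed its own predictions in place of the labels.

\begin{lemma}\label{lem_stat}
Let $\mathcal A$ be a countable product of finite sets, and let $(A_i,\eta_i,Y_i)_{i\in\mathbb Z}$ be a stationary process in $\mathcal A\times[0,1]\times\{0,1\}$. Assume that
\begin{enumerate}
\item[(P1)] the conditional mean of $Y_0$ given all the other variables is $\eta_0$;
\item[(P2)] $\inf_\psi\E e(\psi(A_{\le0},Y_{<0}),\eta_0)=0$, the infimum being over Borel $\psi$ with values in $[0,1]$.
\end{enumerate}
(a) For every $\epsilon>0$ there are integers $\ell$ and $N\le e^{\epsilon\ell}$, and continuous $\{0,1\}$-valued functions $g^{j,r}$, such that
\begin{equation}\label{cover}
\E\min_{r\le N}\frac1\ell\sum_{j=1}^\ell e\big(g^{j,r}(A_{\le j}),\eta_j\big)<\epsilon .
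\end{equation}
(b) Assume also that for some $c>0$, $K<\infty$ and probability measures $\lambda',\mu'$ on $\mathcal A$,
\begin{enumerate}
\item[(P3)] the conditional law of $A_0$ given $(A_k,\eta_k,Y_k)_{k\ne0}$ is at least $c\lambda'$;
\item[(P4)] $\KL\big(\mathrm{law}(A_1^n)\,\|\,\mu'^{\otimes n}\big)\le nK$ for all $n$.
\end{enumerate}
Then each $g^{j,r}$ can be chosen to depend on $A_j$ alone.
\end{lemma}

\emph{Proof of Lemma~\ref{lem_stat}}: There are three steps. We first predict a whole block of Bayes decisions without the labels of that block. We then show that the past carries only $o(\ell)$ information about the block, and finally we turn this into a codebook. The second step is a conditional version of the classical argument that the remote past has zero entropy~\cite{rs}, and the third is Shannon's random coding. We use the chain rule, data processing, and the continuity of conditional mutual information along increasing $\sigma$-fields; see~\cite{gray}.

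\medskip
\emph{\underline{Step 1}}: Let
\[
\gamma_i:=\ind\big(\E[\eta_i\mid A_{\le i},Y_{<i}]>\tfrac12\big),
\]
regarded as a fixed Borel function of $(A_{\le i},Y_{<i})$. Since $e(a,\eta)=a(1-2\eta)+(2\eta-1)^+$, this function attains the infimum in (P2). Hence
\begin{equation}\label{perfect}
e(\gamma_i,\eta_i)=0\quad\text{a.s.\ for all }i .
\end{equation}
By (P1), the event $Y_i=\gamma_i$ then has conditional probability at least $\frac12$ given all variables other than $Y_i$.

Fix $j\ge1$ and let $\Theta:=((A_k,Y_k)_{k<j},A_j,\eta_j)$. For $1\le i<j$, let $\mathcal R_i$ be the map that overwrites the coordinate $Y_i$ by $\gamma_i$. For Borel $F\ge0$, the variable $F(\mathcal R_i\Theta)$ does not involve $Y_i$, and so
\[
\E F(\Theta)\ge\E\big[F(\mathcal R_i\Theta)\ind(Y_i=\gamma_i)\big]\ge\tfrac12\,\E F(\mathcal R_i\Theta).
\]
Iterating, the law of $\mathcal R_{j-1}\cdots\mathcal R_1\Theta$ is at most $2^{j-1}$ times that of $\Theta$. Null sets are thus preserved, and by~(\ref{perfect}) the variable $G_j:=\gamma_j(\mathcal R_{j-1}\cdots\mathcal R_1\Theta)$ satisfies
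\begin{equation}\label{ahead}
e(G_j,\eta_j)=0\quad\text{a.s.}
\end{equation}
By construction, $G_j$ is a function of $A_{\le j}$ and $Y_{\le0}$.

For part (b), take $\hat A_1,\hat A_2,\ldots$ i.i.d.\ with law $\lambda'$, independent of the process. Let $\mathcal R_i'$ overwrite $A_i$ by $\hat A_i$ and then apply $\mathcal R_i$. Since $F(\mathcal R_i\Theta)$ involves only $A_i$ and variables with index other than $i$, (P3) gives
\[
\E F(\Theta)\ge\tfrac12\,\E F(\mathcal R_i\Theta)\ge\tfrac c2\,\E F(\mathcal R'_i\Theta).
\]
Composing these Markov kernels, we obtain~(\ref{ahead}) for $G_j:=\gamma_j(\mathcal R'_{j-1}\cdots\mathcal R'_1\Theta)$. This $G_j$ is a function of $A_{\le0}$, $Y_{\le0}$, $\hat A_1^{j-1}$ and $A_j$.

\medskip
\emph{\underline{Step 2}}: Fix $\delta>0$. Round $\eta_i$ to a point $\xi_i$ of a fixed finite grid in $[0,1]$ with $|\xi_i-\eta_i|\le\delta$. Put $V_i:=(\xi_i,Y_i)$, which takes $v<\infty$ values, and $W_i:=(A_i,V_i)$. Define
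\[
\begin{array}{lll}
B:=A_{\le0},&\Gamma:=Y_{\le0}&\text{in part (a)},\\[2pt]
B:=\text{a constant},&\Gamma:=(A_{\le0},Y_{\le0},\hat A_1^\ell)&\text{in part (b)}.
\end{array}
\]
In both parts, $G_1,\ldots,G_\ell$ are functions of $(B,\Gamma,A_1^\ell)$. We claim that
\begin{equation}\label{info}
I(W_1^\ell;\Gamma\mid B)=o(\ell).
\end{equation}

In part (a), let $F_n:=\Ent(V_1^n\mid A_{\le n})\in[0,n\log v]$, where $\Ent$ is Shannon entropy. By stationarity,
\begin{align*}
I_n&:=I(W_1^\ell;V_{1-n}^0\mid A_{\le0})\\
&=\Ent(V_{1-n}^0\mid A_{\le0})-\Ent(V_{1-n}^0\mid A_{\le\ell},V_1^\ell)=F_n+F_\ell-F_{n+\ell}.
\end{align*}
In part (b), let $\rho$ be the product of $\mu'$ and the uniform law on the $v$ values, and let $F_n:=-\KL(\mathrm{law}(W_1^n)\|\rho^{\otimes n})$. By (P4), $|F_n|\le n(K+\log v)$, and again
\[
I_n:=I(W_1^\ell;W_{1-n}^0)=F_n+F_\ell-F_{n+\ell}.
\]

In either part $I_n\ge0$ for all $n$ and $\ell$. So $F_n$ is subadditive, and $F_n/n$ has a finite limit $f$. For fixed $\ell$, the sequence $I_n$ increases to a limit $I_\infty$, which by data processing is at least the left side of~(\ref{info}). The sum $I_\ell+I_{2\ell}+\cdots+I_{k\ell}$ telescopes to $(k+1)F_\ell-F_{(k+1)\ell}$. Dividing by $k$ and letting $k\to\infty$ gives $I_\infty=F_\ell-\ell f=o(\ell)$, which proves~(\ref{info}).

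\medskip
\emph{\underline{Step 3}}: Given $(B,W_1^\ell)$, call a value of $\Gamma$ \emph{good} if the resulting $G_j$ satisfy $e(G_j,\xi_j)\le2\delta$ for all $j\le\ell$. By~(\ref{ahead}), the good set has probability one under $\PP_{\Gamma|B,W_1^\ell}$. Let $p=p(B,W_1^\ell)$ be its probability under $\PP_{\Gamma|B}$. The relative entropy between these two laws is at least $\log(1/p)$. Hence $\E\log(1/p)=o(\ell)$ by~(\ref{info}), and $\PP(p<e^{-\delta\ell})\to0$.

Let $N:=\lceil e^{2\delta\ell}\rceil$. Draw $\Gamma^1,\ldots,\Gamma^N$ from $\PP_{\Gamma|B}$ in the form $\Gamma^r=\chi(B,U_r)$, where $\chi$ is Borel and the $U_r$ are i.i.d.\ uniform variables independent of everything else. For large $\ell$, the probability that no $\Gamma^r$ is good is at most
\[
\PP(p<e^{-\delta\ell})+\exp(-e^{\delta\ell})\le\delta .
\]
Let $g^{j,r}$ be $G_j$ computed with $\Gamma^r$ in place of $\Gamma$. If $\Gamma^r$ is good, then $e(g^{j,r},\eta_j)\le4\delta$ for all $j\le\ell$. By Fubini's theorem we can fix the $U_r$ so that the left side of~(\ref{cover}) is at most $5\delta$.

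Now $g^{j,r}$ is a Borel function of $A_{\le j}$ in part (a), and of $A_j$ in part (b). Approximating Borel sets by finite unions of cylinders, we make these finitely many functions continuous at an extra cost of at most $\delta$. Since $N\le e^{3\delta\ell}$ for large $\ell$, any $\delta<\epsilon/6$ completes the proof.\qed

\emph{Proof of Theorem~\ref{thm_main}}: Part (b) and the bound $\Delta\le\Phi(H)$ follow from the proofs in Section~\ref{sec_reg} with $\alpha=1$. In particular, $H=0$ implies $\Delta=0$.

Conversely, suppose that $\Delta=0$. Choose finite memory rules $\varphi^k$ with $\Ex(\varphi^k)\le1/k$, and let $Q_k$ be their maps in~(\ref{fm}). Then $A_i:=(Q_k(X_i))_{k\ge1}$ takes values in a countable product $\mathcal A$ of finite sets. Extend $(A_i,\eta_i,Y_i)$ to $i\le0$ by a constant. On the compact metrizable space $\Omega:=(\mathcal A\times[0,1]\times\{0,1\})^{\mathbb Z}$, consider
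\[
\nu_n:=\frac1n\sum_{t=0}^{n-1}\mathrm{law}\big((A_{t+i},\eta_{t+i},Y_{t+i})_{i\in\mathbb Z}\big).
\]
The set $\mathcal V$ of weak limit points of $(\nu_n)$ is nonempty and compact, and consists of stationary laws.

Let $\nu\in\mathcal V$. If $F$ is continuous and does not involve $Y_0$, the conditional independence of the labels gives $\int(Y_0-\eta_0)F\,d\nu_n=O(1/n)$. So $\nu$ satisfies (P1). Next, $e(\varphi^k_0,\eta_0)$ is a continuous function on $\Omega$, and its $\nu_n$-integral is $T_n(\varphi^k)-L_n+O(1/n)$. Its $\nu$-integral is thus at most $1/k$, and $\nu$ satisfies (P2).

Fix $\epsilon>0$. A continuous $\{0,1\}$-valued function of $A_{\le j}$ depends on finitely many coordinates, and so defines a label free rule. Lemma~\ref{lem_stat}(a) therefore gives, for each $\nu\in\mathcal V$, a codebook $C$ with $R(C)\le\epsilon$ and $\int d_C\,d\nu<\epsilon$. Here $d_C$ is the continuous function inside the expectation in~(\ref{cover}). This condition is open in $\nu$, so finitely many codebooks $C_1,\ldots,C_k$ serve all of $\mathcal V$.

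Let $\ell\ge\epsilon^{-1}\log k$ be a common multiple of their lengths. Let $C$ consist of all words of length $\ell$ obtained by concatenating words from a single $C_s$. Then $R(C)\le2\epsilon$. By stationarity, $\int d_C\,d\nu\le\min_s\int d_{C_s}\,d\nu<\epsilon$ for every $\nu\in\mathcal V$. Hence $D(C)=\limsup_n\int d_C\,d\nu_n\le\epsilon$. This gives $H=0$ and proves (a).

For (c), fix $i$. By martingale convergence along refining finite partitions of $\mathbb{R}^d$, the output $g_i$ is an $L^1$ limit of outputs $\varphi_i$ of rules~(\ref{fm}) with $m=i-1$. Stationarity gives $\E e(\varphi_i,\eta_i)=\Ex(\varphi)\ge\Delta$, and so $\E e(g_i,\eta_i)\ge\Delta$. The last assertion follows from (a) and (b), since stationary covariates satisfy~(\ref{W}).\qed

For the counterexamples we need the following consequence of Hoeffding's lemma. Suppose that for each $r\le N$, the variables $Z_{1r},\ldots,Z_{\ell r}\in[0,1]$ have nonrandom conditional means given their predecessors. Then
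\begin{equation}\label{hoef}
\E\min_r\frac1\ell\sum_jZ_{jr}\ge\min_r\frac1\ell\sum_j\E Z_{jr}-\sqrt{\frac{\log N}{2\ell}} .
\end{equation}

\emph{Proof of Theorem~\ref{thm_log}}: Since $H\le H_0$, the condition $H_0=0$ always implies $\Delta=0$. We prove the reverse implication under~(\ref{two}), and then give two counterexamples.

\medskip
\emph{\underline{Step 1}}: Assume~(\ref{two}) and $\Delta=0$. Construct $A_i$ and $\mathcal V$ as in the preceding proof, and let $\lambda',\mu'$ be the images of $\lambda,\mu$ in $\mathcal A$. Let $F_1\ge0$ be a continuous function of the coordinates with nonzero index, and let $F_2\ge0$ be continuous on $\mathcal A$. Independence gives
\[
\int F_1F_2(A_0)\,d\nu_n\ge c\int F_1\,d\nu_n\int F_2\,d\lambda'-O(1/n),
\]
so every $\nu\in\mathcal V$ satisfies (P3). By convexity and data processing, the relative entropy of the $\nu_n$-law of $A_1^k$ with respect to $\mu'^{\otimes k}$ is at most $\frac1n\sum_{t<n}\sum_{j\le k}\KL(\mu_{t+j}\|\mu)$. Lower semicontinuity then gives (P4). Using Lemma~\ref{lem_stat}(b) in the compactness argument above, we get $H_0=0$.

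This also proves the ``if'' part of (b), because the hypothesis there implies $\sup_i\int f_i\log f_i\,dx<\infty$.

\medskip
\emph{\underline{Step 2}}: Fix a normal binary sequence $(b_i)$, so that every word of length $\ell$ has frequency $2^{-\ell}$. In both counterexamples $h_i\equiv b_i$, and hence $Y_i=b_i$.

First take $X_i:=b_{i+1}$. The second condition in~(\ref{two}) holds with $\mu$ uniform on $\{0,1\}$, and $\Delta=0$ since $Y_i=X_{i-1}$. Let $C$ be a codebook of memory zero and rate $R$. By normality, $D(C)$ can be computed with i.i.d.\ fair bits in place of the $b_j$. Read in decreasing order of $j$, the variables $|g^j(b_{j+1})-b_j|$ then have conditional mean $\frac12$. So~(\ref{hoef}) gives $D(C)\ge\frac12-\sqrt{R/2}$, and $H_0\ge\frac12$. The first condition in~(\ref{two}) therefore cannot be omitted.

\medskip
\emph{\underline{Step 3}}: Now suppose that $\liminf\Psi(t)/(t\log t)=0$. For $k\ge1$ choose $t_k$ with $\Psi(t_k)\le2^{-k}t_k\log t_k$. Let $m_k$ be the largest integer $m$ with $mt_k2^{-k-m}\ge k$, and let $p_k:=t_k2^{-k-m_k}$. Taking $t_k$ large enough, we have
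\[
m_k\ge\log t_k\ge k2^{k+2},\qquad k\le m_kp_k<2k,\qquad p_k\le2^{-k-1}.
\]
Divide $(2^{-k},2^{1-k}]$ into $2^{m_k}$ equal \emph{cells of level $k$}, indexed by the binary words of length $m_k$. The \emph{marked} cell of level $k$ at time $i$ is the one indexed by $b_{i+1}\cdots b_{i+m_k}$. For every $k$, let $f_i=t_k$ on this cell, which then has probability $p_k$. Elsewhere let $f_i$ equal the constant
\[
\frac{1-\sum_kp_k}{1-\sum_kp_k/t_k}\in\Big[\frac12,1\Big].
\]
Then $f_i\ge\frac12$ is a density on $[0,1]$, and
\[
\int\Psi(f_i)\,dx\le\Psi(1)+\sum_k\frac{p_k\Psi(t_k)}{t_k}\le\Psi(1)+\sum_k2k\,2^{-k}<\infty .
\]

To see that $\Delta=0$, fix $k$ and consider the following finite memory rule. At time $i$, look for an index $s$ with $m_k/2<i-s\le m_k$ such that $X_s$ lies in a cell of level $k$ whose word begins with $Y_{s+1}\cdots Y_{i-1}$. For the first such $s$, output letter number $i-s$ of that word. If there is none, output $0$.

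A marked cell always passes this test and gives the answer $b_i$. The probability that none of these $X_s$ lies in its marked cell is at most $(1-p_k)^{m_k/2}\le e^{-k/2}$. The probability that some $X_s$ passes the test from an unmarked cell is at most $m_k2^{1-m_k/2}$. Both bounds tend to $0$ as $k\to\infty$, and so $\Delta=0$.

It remains to show that $H_0>0$. For Borel $g:[0,1]\to[0,1]$, put $\bar g:=\ind(\int g\,dx>\frac12)$. Since $f_i\ge\frac12$,
\[
\E e(g(X_i),b_i)\ge\tfrac12\Big|\int g\,dx-b_i\Big|\ge\tfrac14\ind(\bar g\ne b_i).
\]
Let $C$ be a codebook of memory zero and rate $R$. Apply~(\ref{hoef}) first to the independent covariates and then, using normality, to fair bits. This gives
\[
D(C)\ge\tfrac14\Big(\tfrac12-\sqrt{R/2}\Big)-\sqrt{R/2},
\]
whence $H_0\ge\frac1{50}$. This completes (b), and shows that the second condition in~(\ref{two}) cannot be omitted either.\qed

\begin{remark}\rm
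The converse in Theorem~\ref{thm_main}(a) has no quantitative form in terms of $H$ alone. Let $X_i=i \bmod 10k$. In each period draw $k$ fresh fair bits and use them as the last $k$ values of $\eta_i$. Let the first $9k$ values lie in $\{\frac12,1\}$ and encode these bits. The channel from these values to the labels has capacity $\log\frac54>\frac19\log2$. By Shannon's coding theorem, for suitable encodings the rule that announces $1$ for $9k$ steps and then decodes has excess error tending to $0$ as $k\to\infty$. On the other hand, label free rules are deterministic here. Concatenating codewords to fill whole periods and applying~(\ref{hoef}) to the fair bits gives $D(C)\ge\frac1{10}(\frac12-\sqrt{5R(C)})$. Thus $\Delta\to0$, while $H\ge\frac1{20}$ for every $k$.
\end{remark}

\section{Applications and Future Directions}\label{sec_conc}

We return to the two wireless network problems proposed in~\cite{gan}.

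\subsection*{Regression Application}
Let $X_i$ be the location of the $i$th node to join a network, and let $Y_i$ be the normalized power that it needs to reach the base station. The mean power profile $h_i$ may follow several cycles of unknown periods, as in case (iii), or drift slowly without settling, as in case (ii). Theorem~\ref{thm_reg} shows that one rule is asymptotically optimal in both situations, for any mobility pattern satisfying~(\ref{W}). If the profile is less regular, the excess mean squared error is still at most $\Phi(H)^2\le H/2$.

\subsection*{Classification Application}
In a cognitive radio network, let $Y_i$ indicate whether the unlicensed user at $X_i$ would disturb the licensed user. Suppose that the locations and the disturbance probabilities $\eta_i$ are jointly stationary. By Theorem~\ref{thm_main}(c), past reports can fully substitute for knowledge of $\eta_i$ exactly when $H=0$. Only the correct decisions enter $H$. Fading that changes $\eta_i$ without moving it across $\frac12$ therefore does no harm as long as $\eta_i$ stays bounded away from $\frac12$, however irregular the fading is.

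\subsection*{Future Directions}
The rule $u$ averages over infinitely many experts, and we make no claim about its computational cost. It would be useful to know whether a nearest neighbour rule on recent histories has the same guarantees. Our converse is proved for classification only. For regression, it remains to determine the noise laws under which $\Delta=0$ forces $H=0$.

\end{document}
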